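# A Short Proof of Transferability for Graph Neural Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Differential Equations (GNDEs) on graphs sampled from a graphon approximate a continuum equation. The error is known to be $\mathcal O(1/n)$ for Lipschitz graphons, and $\mathcal O(n^{-1+(b+\epsilon)/2})$ for $\{0,1\}$-valued graphons whose support has a boundary of upper box-counting dimension $b$. We give a short proof of both rates. A pair of signals is measured by the seminorm $\|x-y\|+\delta\|x\|$, where $\delta$ is the distance between the two graphon operators. Each operation in the network multiplies this seminorm by at most a constant, so one application of Grönwall's inequality gives the stability estimate. The argument needs no perturbation theorem for filters, no inhomogeneous recursion over layers, and no a priori bound on the solution. For Lipschitz graphons it also gives the rate uniformly over the nodes.

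## 1 Introduction

A GNDE evolves node features by a differential equation whose velocity field is a graph neural network (Poli et al., 2019). The filter coefficients do not refer to the number of nodes, so the same model can be run on graphs of different sizes. The paper *Graphon Neural Differential Equations and Transferabilty of Graph Neural Differential Equations*, called the *source paper* below, bounds the error of this transfer. Its main result is the pair of convergence rates in its Theorems 3.2 and 3.3.

Both rates come from a stability estimate, which the source paper obtains in five stages:

1. a perturbation bound for filters, from the operator-Lipschitz theorem of Potapov & Sukochev (2011);
2. a bound on the size of each hidden layer;
3. an inhomogeneous recursion for the error across layers, fed by stages 1 and 2;
4. a bound on the trajectories, uniform in $n$, from Grönwall's inequality and an equicontinuity argument;
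5. an energy estimate for the error, closed by a second, nonlinear Grönwall inequality.

The stages are needed because the error $\|x-y\|$ does not control its own growth: changing the graph adds a term proportional to the size of the signal. We include that term in the quantity being estimated, and set

$$D(x,y)=\|x-y\|+\delta\|x\|.$$

Applying the two graphon operators to $x$ and $y$ at most doubles $D$. The activation does not increase $D$. Sums and time integrals are handled by the triangle inequality for $D$. These observations, recorded in Lemma A.1 and Theorem A.2, replace all five stages.

The complete proof, including well-posedness and explicit constants, is in Sections A.1–A.3. Beyond elementary inequalities, it uses only the Picard–Lindelöf theorem and the linear Grönwall inequality. Section A.4 is not needed for the rates. It shows that a variant of $D$ also yields the particular constants printed in the source paper.

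## RELATED WORK

Medvedev (2014) obtained continuum limits for nonlinear heat equations on graphs by combining a stability estimate with an approximation bound for the kernel. That plan is his, as is the count of boundary cells for $\{0,1\}$-valued graphons, and we keep both. The closest work to the source paper is Yan, Kulick & Tang (2025), which adapts Medvedev's scheme to GNDEs and covers Hölder graphons. Yan, Wang & Tang (2026) treat sparse random graphs and adjoint equations. Schmidt & Mateos (2026) derive the stability of a continuous-time flow from a stability bound for the underlying network.

For networks of finite depth, stages 1–3 appear in Ruiz et al. (2020) and Maskey et al. (2023). For polynomial filters, stage 1 can be made elementary by comparing powers of the operators; see, for example, Velasco et al. (2024). One can also drop the equicontinuity argument and use the linear Grönwall inequality in stage 5. These changes shorten individual stages but leave five estimates to prove and combine. The present proof has one homogeneous estimate, which is integrated once.

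Weighting the components of a triangular system is a classical device. It underlies composite Lyapunov functions (Khalil, 2002) and norms adapted to triangular matrices (Horn & Johnson, 2013). In noncommutative function theory, block triangular matrices similarly turn bounds on size into bounds on differences (Kaliuzhnyi-Verbovetskyi & Vinnikov, 2014). Our contribution is the observation that one such seminorm passes through the filters, the activations and the flow of a GNDE.

## 2 Notation and Preliminary Concepts

Write $I=[0,1]$ and $[n]=\{1,\dots,n\}$, and fix a time horizon $T>0$. Vectors carry the Euclidean norm $|\cdot|$, and matrices carry the spectral norm $\|\cdot\|$. Throughout, $p\in\{2,\infty\}$ and $L^p:=L^p(I;\mathbb R^{1\times F})$, where $F$ is the number of features. We write $\|\cdot\|_p$ for the norms of both $L^p$ and $L^p(I^2)$, and $\|\cdot\|_{p\to p}$ for the operator norm on $L^p$.

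### 2.1 GRAPHONS

A *graphon* is a symmetric measurable map $W:I^2\to[0,1]$. Any bounded measurable kernel $V$ on $I^2$ defines an operator

$$T_Vx(v):=\int_I V(u,v)\,x(u)\,du.$$

Hölder's inequality gives $|T_Vx(v)|\le\|V(\cdot,v)\|_{L^p(I)}\|x\|_p$, and therefore

$$\|T_V\|_{p\to p}\le\|V\|_p. \tag{1}$$

For a nonempty set $S\subset I^2$, let $\mathcal N_r(S)$ count the closed squares of the grid of mesh $r$ that meet $S$. The *upper box-counting dimension* of $S$ is

$$\overline{\dim}_{\mathrm B}S:=\limsup_{r\to0}\frac{\log\mathcal N_r(S)}{\log(1/r)}.$$

### 2.2 GRAPHON CONVOLUTIONAL NEURAL NETWORKS

At time $t$, layer $\ell\in[L]$ sends input feature $g$ to output feature $f$ through a polynomial filter $h^{fg}_{\ell,t}$ of degree less than $K$. Let $H_{\ell,k}(t)\in\mathbb R^{F\times F}$ be the matrix whose $(g,f)$ entry is the coefficient of degree $k$ in this filter. With an activation $\rho$ applied entrywise, the network $\Phi_W$ is

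$$x_0=x,\qquad x_\ell=\rho\Big(\sum_{k=0}^{K-1}(T_W^kx_{\ell-1})\,H_{\ell,k}(t)\Big),\qquad \Phi_W(t,x):=x_L. \tag{2}$$

## 3 GRAPHON CONVOLUTIONAL NEURAL DIFFERENTIAL EQUATIONS

The continuum equation with kernel $W$ and initial features $G$ is

$$\dot X(t)=\Phi_W(t,X(t)),\qquad X(0)=G. \tag{3}$$

We keep the labels that the source paper gives to its assumptions and main theorems.

- **AS0.** Every filter coefficient is a Lipschitz function of $t$.
- **AS1.** The activation $\rho$ is $1$-Lipschitz and $\rho(0)=0$.

Only continuity in $t$ is used from AS0. The filters enter our bounds through the number

$$M:=\max_{t\in[0,T],\ \ell\in[L]}\ \sum_{k=0}^{K-1}2^k\,\|H_{\ell,k}(t)\|. \tag{4}$$

**Theorem 3.1** (Well-posedness, proof in A.1). *Assume AS0 and AS1. For every $W\in L^\infty(I^2;\mathbb R)$ and $G\in L^\infty$, equation (3) has exactly one solution $X\in C^1([0,T];L^\infty)$.*

### 3.1 DETERMINISTIC GRAPH MODELS

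For $i\in[n]$, let $u_i=(i-1)/n$ and $I_i=[u_i,u_i+1/n)$. We call the squares $I_i\times I_j$ *cells*. A pair $(W,G)$ generates edge weights $w_{ij}$ and node features $g_i$ in one of two ways.

**Model I (weighted graphs).** Set $w_{ij}=W(u_i,u_j)$ and $g_i=G(u_i)$.

**Model II (unweighted graphs).** Here $W$ is the indicator function of a set $W^+\subset I^2$. Set $w_{ij}=1$ if the cell $I_i\times I_j$ meets $W^+$, and $w_{ij}=0$ otherwise. Set $g_i=n\int_{I_i}G(u)\,du$.

### 3.2 PROBLEM FORMULATION

The GNDE on the sampled graph is obtained from (2) and (3) by replacing $T_W$ with the matrix $S_n=[w_{ij}/n]$ and starting from the features $g_i$.

Let $W_n$ equal $w_{ij}$ on $I_i\times I_j$, and let $G_n$ equal $g_i$ on $I_i$. On functions that are constant on each $I_i$, the operator $T_{W_n}$ acts as $S_n$. The GNDE solution, viewed as a step function, is thus the solution of

$$\dot X_n(t)=\Phi_{W_n}(t,X_n(t)),\qquad X_n(0)=G_n. \tag{5}$$

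The problem is to bound $X-X_n$ on $[0,T]$. We do not need the source paper's assumption AS2, that the filters are Lipschitz in the spectral variable. The other two assumptions are as follows.

- **AS3.** $|W(u,v)-W(u',v')|\le A_1(|u-u'|+|v-v'|)$ on $I^2$.
- **AS4.** Each of the $F$ components of $G$ is $A_2$-Lipschitz.

**Theorem 3.2** (proof in A.3). *Assume AS0, AS1, AS3 and AS4, and use Model I. For every $n\ge1$ and $p\in\{2,\infty\}$, the solutions of (3) and (5) satisfy*

$$\sup_{t\in[0,T]}\|X(t)-X_n(t)\|_p\le\frac Cn,\qquad C:=e^{M^LT}\big(\sqrt F A_2+2A_1\|G\|_p\big).$$

**Theorem 3.3** (proof in A.3). *Assume AS0, AS1 and AS4, and use Model II with $b:=\overline{\dim}_{\mathrm B}(\partial W^+)\in[1,2)$. For every $\epsilon>0$ there is an $N$, depending only on $W$ and $\epsilon$, such that for all $n>N$,*

$$\sup_{t\in[0,T]}\|X(t)-X_n(t)\|_2\le\frac{\widetilde C}{n^{1-(b+\epsilon)/2}},\qquad \widetilde C:=e^{M^LT}\big(\sqrt F A_2+\|G\|_2\big).$$

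The source paper states the case $p=2$, with constants expressed through different norms of the filters. Proposition A.3 shows that both theorems hold with those constants as well. Comparing two graphs through their common limit gives transfer errors of order $n_1^{-1}+n_2^{-1}$ in Model I and $n_1^{-c}+n_2^{-c}$ in Model II, where $c=1-(b+\epsilon)/2$.

## CONCLUSION AND FUTURE WORK

The stability of a GNDE under a change of graph is a growth bound for a pair of solutions, once the pair is measured by $D$. The argument does not use the symmetry of the kernels, and it sees their difference only through the operator norm. It also covers residual networks: a step of length $\tau$ multiplies $D$ by at most $1+\tau M^L$, so the same bounds hold for any number of steps of total length at most $T$. It would be interesting to know whether a similar seminorm shortens the analysis of the adjoint equations used in training.

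## A Supplemental Materials

We use two textbook facts.

*Picard–Lindelöf theorem* (see Deimling, 1977). Let $E$ be a Banach space. Let $f:[0,T]\times E\to E$ be continuous, and globally Lipschitz in its second argument, uniformly in the first. Then $\dot z=f(t,z)$ has a unique solution in $C^1([0,T];E)$ for each initial value.

*Grönwall's inequality.* If $\varphi$ is continuous, $\kappa\ge0$, and $\varphi(t)\le\varphi(0)+\kappa\int_0^t\varphi(s)\,ds$ on $[0,T]$, then $\varphi(t)\le e^{\kappa t}\varphi(0)$ on $[0,T]$.

### A.1 THE SEMINORM AND THE PROOF OF THEOREM 3.1

Let $W$ and $U$ be measurable kernels with $|W|,|U|\le1$. By (1), $T_W$ and $T_U$ have norm at most $1$. Put $\delta:=\|T_W-T_U\|_{p\to p}$ and

$$D(x,y):=\|x-y\|_p+\delta\|x\|_p.$$

This is a seminorm on the vector space $L^p\times L^p$.

**Lemma A.1.** *Assume AS0 and AS1. For all $x,y\in L^p$ and $t\in[0,T]$,*

$$D\big(\Phi_W(t,x),\Phi_U(t,y)\big)\le M^L\,D(x,y).$$

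*Proof.* Since $T_Wx-T_Uy=T_U(x-y)+(T_W-T_U)x$, we have

$$D(T_Wx,T_Uy)\le\|x-y\|_p+\delta\|x\|_p+\delta\|x\|_p\le2D(x,y).$$

Also $D(xH,yH)\le\|H\|\,D(x,y)$ for every $F\times F$ matrix $H$, and $D(\rho(x),\rho(y))\le D(x,y)$ by AS1. By the triangle inequality for $D$, layer $\ell$ of (2) therefore multiplies $D$ by at most $\sum_k2^k\|H_{\ell,k}(t)\|\le M$. There are $L$ layers. $\square$

*Proof of Theorem 3.1.* For $r>0$, replacing $W$ by $W/r$ and $H_{\ell,k}$ by $r^kH_{\ell,k}$ leaves (2) unchanged. So we may assume $|W|\le1$. Lemma A.1 with $U=W$ and $p=\infty$ says that $\Phi_W(t,\cdot)$ is $M^L$-Lipschitz on $L^\infty$. Each layer is jointly continuous in time and input, hence so is $\Phi_W$. The Picard–Lindelöf theorem applies. $\square$

*Remark.* The source paper asks for differentiability in $t$ at every $u\in I$. To obtain such a representative, choose bounded Borel versions of $W$ and $G$, and run the same proof in the space of bounded Borel functions with the supremum norm.

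### A.2 STABILITY OF SOLUTIONS

**Theorem A.2.** *Assume AS0 and AS1, and let $W$, $U$ and $\delta$ be as in Section A.1. If $X,Y\in C^1([0,T];L^\infty)$ satisfy $\dot X=\Phi_W(t,X)$ and $\dot Y=\Phi_U(t,Y)$, then for all $t\in[0,T]$,*

$$\|X(t)-Y(t)\|_p\le e^{M^Lt}\big(\|X(0)-Y(0)\|_p+\delta\|X(0)\|_p\big).$$

*Proof.* Let $\varphi(t)=D(X(t),Y(t))$. Integrate the two equations, then apply the triangle inequality for integrals and Lemma A.1:

$$\varphi(t)\le\varphi(0)+\int_0^tD\big(\Phi_W(s,X(s)),\Phi_U(s,Y(s))\big)\,ds\le\varphi(0)+M^L\int_0^t\varphi(s)\,ds.$$

Grönwall's inequality gives $\|X(t)-Y(t)\|_p\le\varphi(t)\le e^{M^Lt}\varphi(0)$. $\square$

### A.3 CONVERGENCE RATES

Theorem A.2 with $U=W_n$, together with (1), gives

$$\sup_{t\in[0,T]}\|X(t)-X_n(t)\|_p\le e^{M^LT}\big(\|G-G_n\|_p+\|G\|_p\,\|W-W_n\|_p\big). \tag{6}$$

In both models, $g_i$ is a value or an average of values of $G$ on $I_i$. Hence AS4 gives

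$$\|G-G_n\|_p\le\sqrt F A_2/n. \tag{7}$$

*Proof of Theorem 3.2.* By AS3, $|W-W_n|\le2A_1/n$ on every cell. Insert this and (7) into (6). $\square$

*Proof of Theorem 3.3.* Cells are connected, so a cell that misses $\partial W^+$ is either contained in $W^+$ or disjoint from it. On such a cell $W_n=W$. At most $\mathcal N_{1/n}(\partial W^+)$ cells remain, each of area $n^{-2}$, and on them $|W-W_n|\le1$. By the definition of $b$, there is an $N=N(W,\epsilon)$ such that

$$\|W-W_n\|_2^2\le n^{-2}\,\mathcal N_{1/n}(\partial W^+)\le n^{b+\epsilon-2}\qquad\text{for } n>N. \tag{8}$$

Insert (7) and (8) into (6), and use $n^{-1}\le n^{-1+(b+\epsilon)/2}$. $\square$

### A.4 THE CONSTANTS PRINTED IN THE SOURCE PAPER

The proofs of the theorems are complete. This section recovers formulas (56) and (64) of the source paper. With suprema and Lipschitz constants of the filters taken on $[-1,1]$, define

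$$C_H:=\max_{t,\ell}\Big(\sum_{f,g}\sup|h^{fg}_{\ell,t}|^2\Big)^{1/2},\qquad \Lambda:=\max_{t,\ell}\Big(\sum_{f,g}\operatorname{Lip}(h^{fg}_{\ell,t})^2\Big)^{1/2}.$$

We assume $C_H>0$, since otherwise the velocity field vanishes. Let $B$ be any upper bound for $\|X_n(t)\|_2$ over all $n$ and $t\in[0,T]$. One such bound is $e^{M^LT}\|G\|_\infty$, by Theorem A.2 with both kernels equal to $W_n$ and $Y=0$. Set

$$\kappa:=(\sqrt2\,C_H)^L,\qquad P:=e^{\kappa T},\qquad Q:=\sqrt2\,(P-1)\Lambda B/C_H.$$

The source paper's $Q$ has an additional operator-Lipschitz factor $K_2\ge1$, so it is at least as large as this one.

**Proposition A.3.** *For $p=2$, Theorems 3.2 and 3.3 also hold with*

$$C=\sqrt{F/3}\,A_2P+\sqrt{11/12}\,A_1Q,\qquad \widetilde C=\sqrt{F/3}\,A_2P+Q.$$

*Proof.* Let $d=\|W-W_n\|_2$, which is the Hilbert–Schmidt norm of $T_W-T_{W_n}$ on scalar functions. We first recall a classical inequality (see Kittaneh, 1985), with its proof. The compact self-adjoint operators $T_W$ and $T_{W_n}$ have orthonormal eigenbases $(\phi_i)$ and $(\psi_j)$, with eigenvalues $\lambda_i,\mu_j\in[-1,1]$. For a polynomial $h$,

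$$\big\langle(h(T_W)-h(T_{W_n}))\phi_i,\psi_j\big\rangle=(h(\lambda_i)-h(\mu_j))\langle\phi_i,\psi_j\rangle.$$

Summing squares and comparing with the case $h(\lambda)=\lambda$ gives $\|h(T_W)-h(T_{W_n})\|_{\mathrm{HS}}\le\operatorname{Lip}(h)\,d$. By Cauchy–Schwarz over the features, the linear parts of corresponding layers of $\Phi_W$ and $\Phi_{W_n}$ thus differ by at most $\Lambda d$ in operator norm. In the same way, each has norm at most $C_H$.

Put $\eta=\sqrt2\,\Lambda d/C_H$. Measure a pair $(x,y)$ by

$$D_*:=(a^2+r^2)^{1/2},\qquad a:=\|x-y\|_2,\quad r:=\eta\|y\|_2.$$

Pass $x$ through a layer of $\Phi_W$ and $y$ through the corresponding layer of $\Phi_{W_n}$. The new values satisfy $a'\le C_H(a+r/\sqrt2)$ and $r'\le C_Hr$. Hence

$$D_*'\le\sqrt2\,C_HD_*,\qquad a'\le\sqrt{3/2}\,C_HD_*.$$

Using the first bound for $L-1$ layers and the second for the last layer gives

$$\|\Phi_W(t,x)-\Phi_{W_n}(t,y)\|_2\le\tfrac{\sqrt3}2\kappa D_*\le\kappa\big(\|x-y\|_2+\tfrac{\sqrt3}2\eta\|y\|_2\big).$$

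Grönwall's inequality, applied to $\varphi(t)=\|X(t)-X_n(t)\|_2+\frac{\sqrt3}2\eta B$, now yields

$$\|X(t)-X_n(t)\|_2\le P\|G-G_n\|_2+\tfrac{\sqrt3}2\,Qd. \tag{9}$$

In Model I, integrating the Lipschitz bounds gives

$$\|G-G_n\|_2^2\le FA_2^2\,n\int_0^{1/n}u^2\,du=\frac{FA_2^2}{3n^2},\qquad d^2\le A_1^2n^2\iint_{[0,1/n]^2}(u+v)^2\,du\,dv=\frac{7A_1^2}{6n^2}.$$

Since $\frac34\cdot\frac76=\frac78<\frac{11}{12}$, inequality (9) gives the stated $C$. In Model II the same bound on $\|G-G_n\|_2$ holds, because the mean is the best constant approximation in $L^2(I_i)$. Then (8) and (9) give the stated $\widetilde C$. $\square$

*Remark.* The source paper evaluates the double integral above as $11/(12n^4)$, whereas its value is $7/(6n^4)$. The factor $\sqrt3/2$ in (9) shows that the printed constant is nevertheless valid.
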